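\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\lo}{\underline{p_y}}
\newcommand{\up}{\overline{p}_z}

\begin{document}

\title{Flipping Half the Gap: A Case-Free Proof of the Tight Certified Security Level of FLCert}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FLCert defends federated learning against poisoning by training one model per group of clients and letting the models vote. Its main result, due to Cao, Zhang, Jia, and Gong, has two halves: a prediction withstands an explicit number of malicious clients, and that number is tight. The first half has a known short proof by counting votes. The published proof of the second builds four different learning algorithms in four cases. In this work, we prove both halves in a few lines, with one construction and no cases. The idea is to let the attacker flip only as many votes as it needs, namely half the gap between the two leading labels. We also show that the tightness statement as printed lacks a hypothesis and is false without it. Our proof covers every instance in which the statement is true, and it gives the best possible certified security level in all other instances.
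\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, a server trains a model from updates that clients compute on their own data. The server cannot inspect these computations, so a few malicious clients can lower the accuracy of the model~\cite{fang} or plant a backdoor in it~\cite{bagdasaryan}.

FLCert, proposed by Cao et al.~\cite{flcert} as an extension of~\cite{aaai}, limits this damage by voting. Its variant FLCert-P associates a model with each group of $k$ out of $n$ clients and predicts the most frequent label. From bounds on the two largest vote shares, Cao et al.\ compute a \emph{certified security level} $m^*$. Their main result says that $m^*$ malicious clients cannot change the prediction (\emph{security}, their Theorem~1), and that the bounds justify no larger number (\emph{tightness}, their Theorem~2).

Most of the proof is spent on tightness. There, every group containing a malicious client is made to vote for the runner-up, and the clean votes are placed so that this does the greatest harm. The best placement depends on how the vote counts compare with the numbers of affected and unaffected groups. This leads to four cases, each with its own construction and verification.

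\para{Our work} A tightness proof does not need the most harmful attack. If the winner has $a$ votes and the runner-up has $b$, it suffices to move $s=\lceil (a-b)/2\rceil$ votes from the first to the second. The winner always has $s$ votes to lose, and the certificate fails exactly when at least $s$ groups are affected. So we flip $s$ affected groups and let all other groups, affected or not, vote as before. The positions of the other votes no longer matter, and the cases disappear.

\para{Theory} We prove security exactly as stated in~\cite{flcert}. For this half we use the standard vote count and claim no new idea. The simplification that we contribute is in the tightness half. That half cannot be proved exactly as printed, because it has counterexamples. We prove it under a condition that holds for both kinds of bounds used in~\cite{flcert}, and we show that arbitrary bounds reduce to this situation.

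This paper contributes the following:
\begin{itemize}
\item A self-contained proof of security and tightness for FLCert-P that uses one construction and only integer counting.
\item A counterexample to the printed tightness statement, and the exact certified security level for every pair of bounds and every number of labels.
\end{itemize}

The proofs follow the references and use no outside results.

\section{Related Work}

\subsection{Certificates for Voting Ensembles}

Levine and Feizi~\cite{ablation} certified classifiers that see a random $k$-subset of the input features, by bounding the probability that the subset meets the modified features. Jia et al.~\cite{bagging} and Chen et al.~\cite{selection} certified ensembles trained on random subsamples of a training set. Deep Partition Aggregation~\cite{dpa} uses disjoint subsets and counts the votes that can change. The same count appears informally in Section~IV of~\cite{flcert}. Our proofs of Theorems~\ref{thm:secure} and~\ref{thm:d} are this count. The rounding of probability bounds to whole votes is taken from~\cite{aaai,topk}.

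\subsection{Tightness of Certificates}

The closest work is~\cite{flcert} and its conference version~\cite{aaai}. From them we keep the idea of defining a worst-case learning algorithm by listing its outputs. Jia et al.\ derived certificates from the Neyman--Pearson lemma for bagging with replacement~\cite{bagging} and for feature subsampling~\cite{topk}, and gave tightness theorems for both. The top-1 certificate of~\cite{topk} is the same inequality as that of FLCert-P. Both tightness theorems assume that the other labels have room for the leftover probability. Our condition~\eqref{eq:room} is that assumption, so the condition itself is not new.

Rose and Oprea~\cite{rose} obtain a tight certificate for bagging from total variation distance, within the $f$-divergence framework of Dvijotham et al.~\cite{dvijotham}. Chen et al.~\cite{collective} treat a different problem, in which the vote of each individual model is known, and solve it exactly by integer programming.

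\subsection{Margin of Victory}

It is a basic fact about plurality elections that moving half the gap erases a lead; see Xia~\cite{xia} for margins of victory in general. The same quantity underlies the certificates of~\cite{dpa,runoff}. We use it as the size of the attack in the tightness construction.

\section{The FLCert Ensemble}

\subsection{Grouping the Clients}

We work in the model of~\cite{flcert}. The clean clients are $\bC=\{C_1,\dots,C_n\}$, where a client consists of a unique ID, its data, and its behavior during training. An attack produces $\bC'=\{C_1',\dots,C_n'\}$, where $C_j'$ has the same ID as $C_j$. Client $j$ is \emph{malicious} if $C_j'\ne C_j$. Thus there are $|\bC'-\bC|$ malicious clients.

The server fixes $N$ sets of IDs. They select groups $\bG_1,\dots,\bG_N$ from $\bC$ and groups $\bG_1',\dots,\bG_N'$ from $\bC'$. An index $g$ is \emph{affected} if $\bG_g'$ contains a malicious client. Otherwise $\bG_g'=\bG_g$.

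\subsubsection{FLCert-P}
The sets are all $N=\binom nk$ subsets of size $k$, where $1\le k\le n$. With $m$ malicious clients, the number of affected indices is exactly
\begin{equation}
t(m)=\binom nk-\binom{n-m}{k},
\end{equation}
where $\binom{n-m}{k}=0$ for $m>n-k$. As in~\cite{flcert}, the theorems concern this full ensemble. Sampling groups is one way to estimate its vote shares.

\subsubsection{FLCert-D}
The sets are the $N$ classes of a hash function on IDs. They are disjoint, so $m$ malicious clients affect at most $m$ indices.

\subsection{Ensemble Global Model}

Fix a test input $\bm{x}$ and labels $1,\dots,L$, with $L\ge2$. A \emph{base FL algorithm}, with its random seed fixed, is an arbitrary function $f$ that assigns a label $f(\bG,\bm{x})$ to each group $\bG$. We call this label the \emph{vote} of the group. Let $n_i$ and $n_i'$ be the numbers of votes for label $i$ among the $\bG_g$ and the $\bG_g'$, respectively, and let $p_i=n_i/N$. The ensemble prediction $F(\bC,\bm{x})$ is a label that maximizes $n_i$. Ties are resolved at random in FLCert-P and in favor of the smallest label in FLCert-D.

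\section{Security Analysis}

\subsection{Certified Security Level}

Consider FLCert-P. Fix a label $y$ and bounds $0\le\up\le\lo\le1$. We call $f$ \emph{consistent} if
\begin{equation}\label{eq:consistent}
\max_{i\ne y}p_i\le\up\le\lo\le p_y .
\end{equation}
Put $a=\lceil \lo N\rceil$ and $b=\lfloor \up N\rfloor$, so that $0\le b\le a\le N$. Vote counts are integers, so \eqref{eq:consistent} is equivalent to
\begin{equation}\label{eq:counts}
n_y\ge a\quad\text{and}\quad n_i\le b\ \text{ for all } i\ne y .
\end{equation}
The level $m^*$ of~\cite{flcert} is the largest integer $m$ with $0\le m\le n-k$ and
\begin{equation}\label{eq:level}
\frac aN-\frac bN>2-2\,\frac{\binom{n-m}{k}}{N}.
\end{equation}
If there is none, which happens when $a=b$, we set $m^*=-1$. Multiplied by $N$, inequality~\eqref{eq:level} reads $a-b>2t(m)$. The function $t$ is nondecreasing and equals $N$ for $m>n-k$. Hence, for every $0\le m\le n$,
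\begin{equation}\label{eq:key}
m\le m^*\iff a-b>2t(m).
\end{equation}

\subsection{Deriving Security and Tightness}

\subsubsection{FLCert-P}
An attack changes each vote count by at most $t(m)$, so a gap larger than $2t(m)$ survives. This gives Theorem~1 of~\cite{flcert}.

\begin{theorem}[Security]\label{thm:secure}
Let $f$ be consistent and let $|\bC'-\bC|\le m^*$. Then $n_y'>n_i'$ for all $i\ne y$, and $F(\bC',\bm{x})=F(\bC,\bm{x})=y$.
\end{theorem}

Conversely, a gap of at most $2t(m)$ can be closed by flipping half of it. For this we need an algorithm whose gap is exactly $a-b$. The $N-a-b$ leftover votes must then fit into the other $L-2$ labels, with at most $b$ for each. That is, we need
\begin{equation}\label{eq:room}
a+b\le N\le a+(L-1)b .
\end{equation}

\begin{theorem}[Tightness]\label{thm:tight}
Assume \eqref{eq:room} and let $z\ne y$ be a label. For every $\bC'$ with $|\bC'-\bC|>m^*$, some consistent algorithm $f^*$ has $n_y'\le n_z'$. After the attack, $y$ therefore loses or is tied.
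\end{theorem}

Condition~\eqref{eq:room} holds for both kinds of bounds used in~\cite{flcert}. If the bounds are the exact two largest vote shares, it holds because the $L$ counts sum to $N$. If $\up=1-\lo$, as in their Monte Carlo algorithm, it holds because $a+b=N$.

Theorem~2 of~\cite{flcert} asserts that some consistent algorithm makes $y$ lose or tie assuming only $\lo+\up\le1$. This assumption gives $a+b<N+1$, which is the left inequality of~\eqref{eq:room}. It does not give the right one, and the assertion can then fail.

\para{Counterexample} Take $n=10$, $k=1$, $L=3$, $\lo=0.5$, and $\up=0.1$. Then $a=5$, $b=1$, $t(m)=m$, and $m^*=1$. A consistent algorithm gives each of the two rivals at most one vote, so $y$ has at least eight. Two malicious clients leave $y$ with at least six votes and each rival with at most three. Thus $y$ neither loses nor ties. The construction in~\cite{flcert} gives the four leftover votes to the third label, which violates~\eqref{eq:consistent}. Allowing more labels does not repair the general statement. If we change $\up$ to $0$, then $m^*=2$, but for every $L$ all ten votes go to $y$ and four malicious clients are tolerated.

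In these examples the bounds imply better bounds. Label $y$ receives every vote that its rivals cannot hold, and a rival receives only votes that $y$ leaves. Accordingly, define
\begin{equation}\label{eq:sharpen}
\begin{aligned}
a^\circ&=\max\{a,\ N-(L-1)b\},\\
b^\circ&=\min\{b,\ N-a^\circ\},
\end{aligned}
\end{equation}
and let $m^\circ\ge m^*$ be the level defined by~\eqref{eq:level} with $(a^\circ,b^\circ)$ in place of $(a,b)$. Applying the two theorems to this pair settles all bounds, with no side condition.

\begin{theorem}[Exact level]\label{thm:exact}
Let $0\le\up\le\lo\le1$ and let $\bC'$ be any attack. Label $y$ is the unique winner on $\bC'$ for every consistent algorithm if and only if $|\bC'-\bC|\le m^\circ$.
\end{theorem}

The printed tightness statement is therefore true exactly when $m^\circ=m^*$, and Theorem~\ref{thm:exact} proves it in all those instances. In the others, $m^\circ$ is a strictly better certificate.

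\subsubsection{FLCert-D}
For completeness, we include Theorem~4 of~\cite{flcert}, which follows from the same count as in~\cite{dpa}. Here each group may run its own deterministic algorithm.

\begin{theorem}\label{thm:d}
In FLCert-D, let $y=F(\bC,\bm{x})$, and let $z$ be the smallest label that maximizes $n_i$ over $i\ne y$. Then $F(\bC',\bm{x})=y$ whenever
\[
|\bC'-\bC|\le\left\lfloor\frac{n_y-n_z-\mathbf{1}_{z<y}}{2}\right\rfloor .
\]
\end{theorem}

\section{Comparison with Earlier Proofs}

\para{Security} The formal proof in~\cite{flcert} introduces two random groups and expands their label probabilities by conditioning. Our proof is one chain of inequalities. It is the informal argument of~\cite{flcert} written out for all rival labels, and it is no simpler than the count in~\cite{dpa}.

\para{Tightness} Write $t=t(m)$. The proof in~\cite{flcert} first separates $m\ge n-k$. It then asks whether the votes for $y$ fit into the $t$ affected groups and, if they do, whether the votes for $z$ fit into the $N-t$ unaffected groups. For each of the four outcomes it chooses two regions, defines an algorithm, and computes the vote shares before and after the attack. Three of the cases also need a calculation to show that the regions exist.

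Our proof never compares $a$ with $t$ or $b$ with $N-t$. It chooses one set of $s$ groups, and the counts after the attack are $a-s$ and $b+s$ for all parameter values. It also checks the bound on every rival label, which the four constructions omit.

\para{Other routes} The analyses in~\cite{bagging,topk} go through the Neyman--Pearson lemma, and their tightness theorems have further hypotheses: zero rounding error in~\cite{bagging}, and an upper limit on the certified radius in~\cite{topk}. The route of~\cite{dvijotham,rose} covers far more general forms of randomization, but it rests on a reduction to a convex program. We need none of these tools or further hypotheses.

\section{Conclusion, Limitations, and Future Work}

Security and tightness of FLCert-P are the two outcomes of comparing the number of affected groups with half the vote gap. Flipping only that many votes proves tightness with a single construction, and it leads to the exact level for arbitrary bounds.

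Our gain over the simplest earlier arguments lies in the tightness half. For security taken alone, we have not improved on the known count. We do not revisit the confidence guarantee for Monte Carlo estimates (Theorem~3 of~\cite{flcert}), which is a separate statistical question. Finally, as in~\cite{flcert}, tightness refers to the class of all base algorithms. The exact level for a particular training method may be larger and is left to future work.

\begin{thebibliography}{99}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{fang}
M.~Fang, X.~Cao, J.~Jia, and N.~Z. Gong. Local model poisoning attacks to Byzantine-robust federated learning. In \emph{USENIX Security}, 2020.

\bibitem{bagdasaryan}
E.~Bagdasaryan, A.~Veit, Y.~Hua, D.~Estrin, and V.~Shmatikov. How to backdoor federated learning. In \emph{AISTATS}, 2020.

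\bibitem{flcert}
X.~Cao, Z.~Zhang, J.~Jia, and N.~Z. Gong. FLCert: Provably secure federated learning against poisoning attacks. \emph{IEEE Trans. Inf. Forensics Security}, 2022. arXiv:2210.00584.

\bibitem{aaai}
X.~Cao, J.~Jia, and N.~Z. Gong. Provably secure federated learning against malicious clients. In \emph{AAAI}, 2021. arXiv:2102.01854.

\bibitem{ablation}
A.~Levine and S.~Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. In \emph{AAAI}, 2020. arXiv:1911.09272.

\bibitem{bagging}
J.~Jia, X.~Cao, and N.~Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In \emph{AAAI}, 2021. arXiv:2008.04495.

\bibitem{selection}
R.~Chen, J.~Li, C.~Wu, B.~Sheng, and P.~Li. A framework of randomized selection based certified defenses against data poisoning attacks. arXiv:2009.08739, 2020.

\bibitem{dpa}
A.~Levine and S.~Feizi. Deep partition aggregation: Provable defense against general poisoning attacks. In \emph{ICLR}, 2021. arXiv:2006.14768.

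\bibitem{topk}
J.~Jia, B.~Wang, X.~Cao, H.~Liu, and N.~Z. Gong. Almost tight $\ell_0$-norm certified robustness of top-$k$ predictions against adversarial perturbations. In \emph{ICLR}, 2022. arXiv:2011.07633.

\bibitem{rose}
E.~Rose and A.~Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.

\bibitem{dvijotham}
K.~Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. In \emph{ICLR}, 2020.

\bibitem{collective}
R.~Chen, Z.~Li, J.~Li, C.~Wu, and J.~Yan. On collective robustness of bagging against data poisoning. In \emph{ICML}, 2022. arXiv:2205.13176.

\bibitem{xia}
L.~Xia. Computing the margin of victory for various voting rules. In \emph{ACM EC}, 2012.

\bibitem{runoff}
K.~Rezaei, K.~Banihashem, A.~Chegini, and S.~Feizi. Run-off election: Improved provable defense against data poisoning attacks. In \emph{ICML}, 2023. arXiv:2302.02300.

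\end{thebibliography}

\section*{Proof of Theorem~\ref{thm:secure}}

Let $m=|\bC'-\bC|$. Only the $t(m)$ affected votes can change. By \eqref{eq:counts} and \eqref{eq:key}, every $i\ne y$ satisfies
\[
n_y'\ge a-t(m)>b+t(m)\ge n_i' .
\]
So $F(\bC',\bm{x})=y$. Taking $\bC'=\bC$ gives $F(\bC,\bm{x})=y$. \qed

\section*{Proof of Theorem~\ref{thm:tight}}

Let $m=|\bC'-\bC|$ and $s=\lceil(a-b)/2\rceil$. Then $0\le s\le a$, and $s\le t(m)$ by~\eqref{eq:key}. Choose a set $S$ of $s$ affected indices.

Define $f^*$ on the clean groups as follows. Let $a$ of them, including those indexed by $S$, vote for $y$, and let $b$ others vote for $z$. Distribute the rest among the other $L-2$ labels, at most $b$ to each. This is possible by~\eqref{eq:room}, and it makes $f^*$ consistent by~\eqref{eq:counts}.

The groups $\bG_g'$ with $g$ affected differ from one another and from all clean groups, so their votes are still free. Let $\bG_g'$ vote for $z$ if $g\in S$, and as $\bG_g$ does otherwise. All other values of $f^*$ are arbitrary. The attack moves exactly $s$ votes from $y$ to $z$, so $n_y'=a-s\le b+s=n_z'$. \qed

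\section*{Proof of Theorem~\ref{thm:exact}}

By~\eqref{eq:sharpen}, $0\le b^\circ\le b\le a\le a^\circ\le N$. The counts sum to $N$, so \eqref{eq:counts} implies $n_y\ge N-(L-1)b$. It thus implies $n_y\ge a^\circ$, and then $n_i\le b^\circ$ for $i\ne y$. Hence $(a,b)$ and $(a^\circ,b^\circ)$ have the same consistent algorithms.

The pair $(a^\circ,b^\circ)$ satisfies~\eqref{eq:room}, because $b^\circ\le N-a^\circ$ and
\begin{align*}
(L-1)b^\circ&=\min\{(L-1)b,\ (L-1)(N-a^\circ)\}\\
&\ge N-a^\circ .
\end{align*}
Theorems~\ref{thm:secure} and~\ref{thm:tight}, applied to the bounds $a^\circ/N$ and $b^\circ/N$, give the two directions. \qed

\section*{Proof of Theorem~\ref{thm:d}}

Let $m=|\bC'-\bC|$ and $i\ne y$. By the choice of $z$, either $n_i\le n_z-1$, or $n_i=n_z$ and $z\le i$. In both situations $n_i+\mathbf{1}_{i<y}\le n_z+\mathbf{1}_{z<y}$. At most $m$ votes change, so
\[
n_y'\ge n_y-m\ge n_z+\mathbf{1}_{z<y}+m\ge n_i'+\mathbf{1}_{i<y}.
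\]
Thus $y$ has more votes than every smaller label and at least as many as every larger one. Therefore $F(\bC',\bm{x})=y$. \qed

\end{document}
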